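\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Minimax randomness tests and the price of computability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how well a computable test can detect non-stationary deviations from randomness. An alternative is specified by an arbitrary upper bound on the total Kolmogorov complexity of the fragments into which the sample can be cut. We show that, up to a lower-order change of this bound, the LZ77 test is minimax among all computable tests for every such alternative.

We then find worst-case sample sizes at significance level $\alpha\to0$. Suppose that cutting $n$ bits into $c$ fragments always gives total complexity at most about $\sigma n+\gamma c\log n$, with rational $\sigma<1$ and $\gamma$. For $\sigma+\gamma<1$ the optimal sample size is asymptotic to $\frac{1-\gamma}{1-\sigma-\gamma}\log\frac1\alpha$, and LZ77 attains it. For $\sigma+\gamma\ge1$ it has no computable bound and equals $B((\frac{\sigma+\gamma-1}{1-\sigma}+o(1))\log\log\frac1\alpha)$, where $B$ is the busy beaver function. For all $\sigma$-compressible sequences, $B((\frac{\sigma}{1-\sigma}+o(1))\log\frac1\alpha)$ bits suffice, and the constant is sharp along a sequence of levels.
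\end{abstract}

\textbf{keywords:} randomness testing, random number generator, minimax test, sample size, Lempel--Ziv code, Kolmogorov complexity, busy beaver function.

\section{Introduction and statement of the problem}

Random number generators (RNGs) are examined with statistical tests \cite{NIST}. For stationary ergodic deviations from randomness the theory of such tests is well developed. A universal code gives a consistent test \cite{rm}, and its p-value decreases with the optimal exponent $1-h$, where $h$ is the entropy of the source \cite{r-opt}.

Physical generators need not be stationary. For this reason B.~Ryabko \cite{r-cal} proposed to describe alternatives by Kolmogorov complexity, and considered two tests. The first approximates complexity from above. It is consistent for the $\sigma$-compressible sequences of Tadaki \cite{to}, $\sigma<1$, but no rate was given. The second uses the LZ77 code \cite{lz77}. It is easy to run, and it was recommended for test batteries on the strength of examples, see also \cite{r-bat}. Two questions remain. How much data does a computable test need outside the stationary model? And can a complicated test guarantee more than LZ77 does?

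We answer both questions for alternatives given by upper bounds on the complexity of the fragments of the sample. Theorem~\ref{tlz} determines, up to a lower-order term, how simple the fragments of an accepted sample can be. It follows that the LZ77 test is minimax among all computable tests, simultaneously for all such bounds and up to the same term. If the bounds are also imposed on the prefixes of the sample, a version of Ryabko's first test is minimax among computable sequential tests (Theorem~\ref{tpre}).

Theorems~\ref{tsig} and \ref{tgam} give the resulting worst-case sample sizes. Let the significance level be $2^{-k}$. Let $\sigma<1$ be the compression rate, and allow $\gamma\log n$ extra bits for each fragment, where $\sigma$ and $\gamma$ are rational. With $o(1)$ omitted from the coefficients, the answer is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l}
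alternative & optimal sample size\\ \hline
$\sigma+\gamma<1$ & $\frac{1-\gamma}{1-\sigma-\gamma}\,k$, attained by LZ77\\
$\sigma+\gamma>1$ & $B\bigl(\frac{\sigma+\gamma-1}{1-\sigma}\log k\bigr)$\\
all $\sigma$-compressible & $B\bigl(\frac{\sigma}{1-\sigma}\,k\bigr)$
\end{tabular}
\end{center}
Here $B$ is the busy beaver function, and the last lower bound holds for infinitely many $k$. On the line $\sigma+\gamma=1$ there is already no computable bound. So the guarantee for LZ77 ends exactly where every computable guarantee ends.

Earlier optimality results for Lempel--Ziv methods compare them with finite-state machines \cite{lz78,ziv}, or concern stationary sources and limited training data \cite{hz}. The behaviour of complexity under cutting was used by Kozachinskiy and Shen \cite{ks} to characterise finite-state dimension. It is also known that highly compressible sequences can defeat all computable martingales \cite{ll}; our lower bounds are quantitative constructions of this kind. We borrow the counting of distinct phrases from \cite{lz78}, the counting of slow programs from algorithmic statistics \cite{vs}, and ranking by recency from the book stack code \cite{bs}.

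Section II contains the definitions, and Section III the minimax theorems. Section IV treats all $\sigma$-compressible sequences. Section V describes the transition at $\sigma+\gamma=1$.

\section{Definitions and auxiliary results}

\subsection*{Statistical tests.}
Logarithms are binary, $u^+=\max\{u,0\}$, and $x|_1^n=x_1\ldots x_n$. The main hypothesis is that $x$ has the uniform distribution $\lambda$.

A \emph{test} is a function $T$ from binary words to non-negative integers such that, for all $n$ and $k$,
\begin{equation}\label{test}
|\{x\in\{0,1\}^n: T(x)\ge k\}|\le 2^{n-k}.
\end{equation}
It rejects $x$ at level $2^{-k}$ if $T(x)\ge k$. A computable rational-valued statistic with p-value $\pi$ gives the computable test $\lfloor-\log\pi\rfloor$, so this is the model of \cite{r-cal}. There is no restriction on running time. A test is \emph{sequential} if $T(u)\le T(uv)$ for all words $u,v$.

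The \emph{sample size} of $T$ on an infinite sequence $x$ is
\[
N_T(x,k)=\min\{N\ge1: T(x|_1^n)\ge k \text{ for all } n\ge N\},
\]
and $T$ is consistent for $x$ if this is finite for every $k$. The lower pointwise dimension of a measure $\mu$ is
\[
\delta_\mu(x)=\liminf_{n\to\infty}\ -\tfrac1n\log\mu(x|_1^n).
\]

We number all programs. The number $e$ is called \emph{valid} if program $e$ computes a test, which is then denoted by $T_e$.

\subsection*{Complexity and the busy beaver function.}
Fix a prefix-free machine $U$ that simulates any other prefix-free machine when a suitable fixed word precedes the program. We count the time for reading the program and printing the output. Let $K(w)$ be the length of a shortest program for $w$, and let $K^t(w)$ be the same quantity for programs that halt within $t$ steps, see \cite{lv,dh}. Put
\[
B(j)=\max(\{1\}\cup\{t:K(t)\le j\}),\quad \beta(n)=\min_{t\ge n}K(t),
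\]
and $\beta(\infty)=\infty$. These functions are inverse to each other: for $n\ge2$, we have $\beta(n)\le j$ if and only if $n\le B(j)$. The function $B$ eventually exceeds every computable function.

The next lemma is known \cite{vs}. We include its short proof.

\begin{lemma}\label{slow}
For some constant $a$, at most $2^{s-\beta(n)}(s+2)^a$ halting programs of length at most $s$ run for $n$ or more steps.
\end{lemma}

{\it Proof.} Let $R\ge1$ be their number and $d=\lfloor\log R\rfloor$. Let $Z\le2^s$ be the number of all halting programs of length at most $s$. Then $Z'=2^d\lfloor Z/2^d\rfloor>Z-R$. Hence the first time $t$ by which $Z'$ of these programs have halted is at least $n$. It can be computed from $s$, $d$ and $\lfloor Z/2^d\rfloor$. So $\beta(n)\le K(t)\le s-d+O(\log(s+2))$. \hfill$\square$

\subsection*{Two tests.}
The LZ77 code cuts $x$ into phrases. Each phrase is either a new letter or the longest prefix of the unread part that occurs in the concatenation of the earlier phrases. As in \cite{r-cal}, the position and the length of a copied phrase are written in a prefix-free code that spends $\log i+2\log\log(i+1)+O(1)$ bits on the integer $i$. A new letter takes $O(1)$ bits. For $x\in\{0,1\}^n$ put
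\begin{align*}
T_{LZ}(x)&=(n-|code_{LZ}(x)|)^+,\\
T_K(x)&=\max_{m\le n}\,\bigl(m-K^{f(n)}(x|_1^m)\bigr)^+ .
\end{align*}
Here $f(n)\ge n$ is a computable non-decreasing function, fixed in the proof of Theorem~\ref{tpre}. Both functions satisfy (\ref{test}) by the Kraft inequality, and $T_K$ is sequential. We write $N_{LZ}$ and $N_K$ for their sample sizes.

The test $T_K$ is the battery of \cite{r-cal} with its weights removed. By Schnorr's characterisation of randomness \cite{dh}, it is consistent for every non-random sequence. So the logarithmic gap discussed in \cite{r-cal} is not needed for consistency, and we look for the price of computability in the sample size.

\subsection*{Fragment complexity and alternatives.}
For a word $w$ and $1\le c\le|w|$ define
\[
P(w,c)=\max\Bigl\{\sum_{i=1}^{d}K(v_i): w=v_1\ldots v_d,\ d\le c\Bigr\},
\]
where the words $v_i$ are non-empty. Our error term, for $m\ge4$, is
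\[
\Delta(m,c)=\frac{m\log\log m}{\log m}+c\log\frac{2m}{c}.
\]
It is $o(m+c\log m)$ uniformly in $c$. By concavity, for at most $c$ fragments of total length at most $m$,
\begin{equation}\label{len}
\sum_i\log(2|v_i|)=O\Bigl(c\log\frac{2m}c\Bigr).
\end{equation}

A sequence $x$ is \emph{$\sigma$-compressible} if $K(x|_1^n)\le\sigma n+o(n)$ \cite{to}. For $\gamma\ge0$, let $H(\sigma,\gamma)$ be the set of $x$ such that, uniformly in $c$,
\begin{equation}\label{class}
P(x|_1^n,c)\le\sigma n+\gamma c\log n+o(n+c\log n).
\end{equation}
Taking $c=1$ shows that these sequences are $\sigma$-compressible.

The parameter $\gamma$ allows information to pass from one fragment to the next. For example, suppose an algorithm produces $n$ bits from $\sigma n$ bits of arbitrary noise and keeps $\gamma\log n$ bits of state. Its output satisfies (\ref{class}), because a fragment is determined by its length, the initial state and the noise consumed. The case $\gamma=0$ already covers stationary sources, slow drift and rare jumps.

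{\bf Claim.} {\it Every typical sequence of a stationary ergodic source of entropy at most $\sigma$ belongs to $H(\sigma,0)$. The same holds almost surely for independent bits with probabilities $p_i$, if $\sum_{i\le n}|p_{i+1}-p_i|=o(n)$ and the first $n$ bits have entropy at most $\sigma n+o(n)$.}

{\it Proof.} Fix $\epsilon>0$. It is enough to find $b$ and a prefix-free code on $\{0,1\}^b$ with this property: for large $n$, the word $x|_1^n$ splits into $b$-blocks and two shorter end pieces, and the codewords have total length at most $(\sigma+\epsilon)n$. Indeed, a fragment $v$ is described by the codewords of its complete blocks and $O_\epsilon(\log(2|v|))$ more bits, and (\ref{len}) applies.

In the first case use a Huffman code for the distribution of $b$-blocks, with $b$ large, and the best of the $b$ offsets. In the second case encode a block by its number of ones and its index among such blocks. By concavity and uniform continuity of entropy, the expected total length is at most $\sigma n+O(n\log b/b)+o(n)$. The strong law of large numbers finishes the proof. \hfill$\square$

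\section{The complexity of words that pass a test}

For integers $j,k\ge0$ put
\[
F_{j,k}(m,c)=\min\{(m-k)^+,\ c\,(j+\log m)\}.
\]
In this section $n\ge4$, and the implied constants depend only on $U$ and on the test.

\begin{theorem}\label{tlz}
i) If $x\in\{0,1\}^n$ and $T_{LZ}(x)\le k$, then for all $c\le n$
\[
P(x,c)\ge F_{0,k}(n,c)-O(\Delta(n,c)).
\]

ii) For every computable test $T$ and all $n,k$ there is $y\in\{0,1\}^n$ with $T(y)\le k$ such that for all $c\le n$
\[
P(y,c)\le F_{0,k}(n,c)+O(\Delta(n,c)).
\]
\end{theorem}

For very short prefixes of the sample a second resource appears, namely the time available for running programs. In the next theorem its contribution $\beta(n)$ is added to $\log m$. So one more unit of $\beta$ has the same effect as doubling the dictionary.

\begin{theorem}\label{tpre}
i) If $x\in\{0,1\}^n$, $T_K(x)\le k$ and $j\le\beta(n)$, then for all $4\le m\le n$ and $c\le m$
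\[
P(x|_1^m,c)\ge F_{j,k}(m,c)-O(\Delta(m,c)).
\]

ii) Let $T$ be a computable test. Suppose that $j\ge K(n)$, or that $T$ is sequential and $j\ge\beta(n)$. Then for every $k$ there is $y\in\{0,1\}^n$ with $T(y)\le k$ such that for all $4\le m\le n$ and $c\le m$
\begin{equation}\label{up}
P(y|_1^m,c)\le F_{j,k}(m,c)+O(\Delta(m,c)).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
For every computable test $T$ there is a constant $C$ such that the following holds for all $n,k$ and every function $\Phi$, computable or not. Suppose that $T$ rejects at level $2^{-k}$ all $y\in\{0,1\}^n$ satisfying
\[
P(y,c)\le\Phi(c)+C\Delta(n,c)\quad\text{for all }c.
\]
Then $T_{LZ}$ rejects at the same level all $x\in\{0,1\}^n$ satisfying $P(x,c)\le\Phi(c)$ for all $c$.

If $T$ is sequential, the same is true with $T_K$ in place of $T_{LZ}$ for bounds $\Phi(m,c)$ imposed on all prefixes of lengths $4\le m\le n$, with error $C\Delta(m,c)$.
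\end{corollary}

The comparison concerns the worst word of each alternative. On a particular word another test may of course do better.

{\it Proof of Theorem \ref{tpre}, i).} We may assume that $m$ is large. We may also assume $j\le m$, since replacing a larger $j$ by $m$ does not change $F_{j,k}(m,c)$. Write $w=x|_1^m$, $\Delta=\Delta(m,c)$, and
\[
J=j+\lceil\log m\rceil,\qquad s=J-\lceil(a+4)\log J\rceil,
\]
where $a$ comes from Lemma~\ref{slow}.

Cut $w$ from left to right into pieces $v_1,\ldots,v_q$. A piece ends as soon as its complexity is at least $s$, or its length is $J^2$, or $w$ is exhausted. Appending a letter raises complexity by $O(1)$, so $K(v_i)\le s+O(1)$ for all $i$. Every piece except the last has length at least $J/4$. Since $\log m\le J\le2m$, we get
\begin{equation}\label{q}
q=O(m/J),\qquad q\log J=O(\Delta).
\end{equation}

Let $\Sigma=\sum_iK(v_i)$. We show that
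\begin{equation}\label{fast}
K^{f(n)}(w)\le\Sigma+O(\Delta).
\end{equation}
Call a piece \emph{slow} if all its shortest programs run for at least $n$ steps. By Lemma~\ref{slow}, the number of distinct slow pieces is $O(2^{s-j}J^a)$, which is at most $m/J^3$. List them in order of non-decreasing complexity. By the Kraft inequality, the $r$-th word of the list has complexity at least $\log r$.

Now describe $w$. First give $q$ and the size of the list. Then give the words of the list literally, with their lengths. This takes $O(\log m+m/J)$ bits. Finally, for each piece give a flag and one of two things:
\begin{itemize}
\item if it is not slow, a shortest program that runs for fewer than $n$ steps;
\item if it is slow, its number $r$ in the list, in $\log r+O(\log\log m)$ bits.
\end{itemize}
The total length is at most $\Sigma+O(\Delta)$, and one fixed prefix-free machine decodes all such descriptions.

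Given $n$, we can list all descriptions of this form in which the counts and lengths are at most $n$ and the embedded programs halt in fewer than $n$ steps. Let $f(n)$ be the maximum of $n$ and the running times of $U$ on the corresponding programs. This function is computable and non-decreasing, and it gives (\ref{fast}).

From (\ref{fast}) and $T_K(x)\le k$ we obtain $\Sigma\ge m-k-O(\Delta)$. This proves the statement for $c\ge q$.

For $c<q$, use the fragments $v_1,\ldots,v_{c-1}$ and $v_c\ldots v_q$. The last one has complexity at least $K(v_c)-O(\log J)$. At most $m/J^2$ of the pieces $v_1,\ldots,v_c$ have complexity below $s$. So, by (\ref{q}),
\[
P(w,c)\ge(c-m/J^2)s-O(\log J)\ge cJ-O(\Delta).
\]

{\it Proof of Theorem \ref{tpre}, ii).} If $k\ge n$, take $y=0^n$ and use (\ref{len}). Let $k<n$. Obtain $k'$ by keeping the leading $\lceil\log\log k\rceil+1$ binary digits of $k$ and replacing the others by zeros; for $k<4$ put $k'=k$. For $k\ge4$ we have
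\[
k'\ge k/2,\quad 0\le k-k'\le k/\log k,\quad K(k')=O(\log\log k).
\]

We first observe that (\ref{up}) holds whenever $y$ is a prefix of a word $Y$ that begins with $k'$ zeros and satisfies
\begin{equation}\label{Y}
K(Y)\le j+K(k')+O(1).
\end{equation}
Indeed, a fragment of $y|_1^m$ can be described by two lengths and by its letters beyond position $k'$. By (\ref{len}), this gives the total $(m-k')^++O(\Delta)$. If $m\le k'$ we are done. Otherwise $k\le2m$, and the total is $(m-k)^++O(\Delta)$.

A fragment $v$ can also be described by $Y$, its position and its length, in
\[
j+\log m+O(\log\log m+\log(2|v|))
\]
bits. For $c\le m/\log m$ this gives the total $c(j+\log m)+O(\Delta)$. For larger $c$ we have $F_{j,k}(m,c)=(m-k)^+$. The observation follows.

Now choose $t\ge n$ with $K(t)\le j$, taking $t=n$ if $K(n)\le j$. Among the words of length $t$ that begin with $k'$ zeros, let $Y$ be the first one that minimises $T$. There are $2^{t-k'}$ such words, so $T(Y)\le k'$ by (\ref{test}). Also (\ref{Y}) holds. Under either hypothesis, $y=Y|_1^n$ has $T(y)\le k$. \hfill$\square$

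{\it Proof of Theorem \ref{tlz}.} i) Let $w_1,\ldots,w_z$ be the LZ77 phrases, and let $a_i$ be the letter that follows $w_i$. If $i'\ge i+2$, then $w_ia_i\ne w_{i'}a_{i'}$, since otherwise phrase $i'$ could be extended. So no word is a phrase more than five times. The Kraft and Jensen inequalities give
\begin{equation}\label{phr}
\sum_{i\le d}K(w_i)\ge d\log(d/5),\qquad d\le z.
\end{equation}
The left side is $O(n)$, hence $z=O(n/\log n)$. By (\ref{len}), the codeword has length at most $z\log n+O(\Delta)$, where $\Delta=\Delta(n,c)$. Thus $z\log n\ge n-k-O(\Delta)$.

Take $d=\min\{c,z\}$ and join the phrases $w_d,\ldots,w_z$ into one fragment. Its complexity is at least $K(w_d)-O(\log n)$. Then (\ref{phr}) gives $P(x,c)\ge d\log n-O(\Delta)$, as required.

ii) Again we may assume $k<n$. Define $k'$ as above and put $r=\lfloor\log n\rfloor$. Choose $r+1$ independent uniform words of length $2^{r+1}$ that begin with $k'$ zeros. For each $t\in[2^r,2^{r+1})$, one such word $Y$ has $T(Y|_1^t)>k'$ with probability at most $1/2$. By the union bound, some family contains, for every such $t$, a word with $T(Y|_1^t)\le k'$.

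The first family with this property is computable from $r$ and $k'$. So its member that serves for $t=n$ satisfies (\ref{Y}) with $j=O(\log\log n)$. For this $j$ we have $F_{j,k}(n,c)\le F_{0,k}(n,c)+O(\Delta)$, and the observation above finishes the proof. \hfill$\square$

{\it Proof of the corollary.} Suppose that $T_{LZ}$ accepts a word $x$ satisfying the bound $\Phi$. Theorem~\ref{tlz}~i) gives $F_{0,k-1}\le\Phi+O(\Delta)$. By part ii), $T$ accepts a word satisfying the bound $\Phi+O(\Delta)$. This is a contradiction if $C$ is large. For the second statement use Theorem~\ref{tpre} with $j=\beta(n)$. \hfill$\square$

\section{Computable tests for $\sigma$-compressible sequences}

From now on $\sigma,\gamma,\delta$ are rational. For a general source, the price of computability depends on the gap between the compression rate $\sigma$ and the pointwise dimension $\delta$.

\begin{theorem}\label{tsig}
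Let $0\le\delta\le\sigma<1$.

i) Let $\mu$ be any probability measure. For $\mu$-almost every $x$ that is $\sigma$-compressible and has $\delta_\mu(x)\ge\delta$,
\begin{equation}\label{sup}
\limsup_{k\to\infty}\frac{\beta(N_K(x,k))}{k}\le\frac{\sigma-\delta}{1-\sigma}.
\end{equation}

ii) There is a source $\mu$ with independent bits, all of whose outputs are $\sigma$-compressible and have $\delta_\mu(x)=\delta$, such that almost surely, for every computable test $T$,
\[
\limsup_{k\to\infty}\frac{\beta(N_T(x,k))}{k}\ge\frac{\sigma-\delta}{1-\sigma}.
\]

iii) Both statements also hold with $\liminf$ in place of $\limsup$ and with the constant $(\sigma-\delta)/(1-\delta)$, if $T_K$ is replaced in i) by another fixed computable test.
\end{theorem}

Taking $\delta=0$ and a point mass $\mu$, we see that (\ref{sup}) holds with the constant $\sigma/(1-\sigma)$ for every $\sigma$-compressible sequence.

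The lower bounds use sources with fair bits at some positions and fixed bits at the others. Let $A$ be a decidable set of positions and $S$ an infinite set of positive integers. Let $m_j$ be a computable, non-decreasing, unbounded sequence of positive integers, and put
\[
k_j=|\{1,\ldots,m_j\}\setminus A|+\lceil2\log j\rceil .
\]

\begin{lemma}\label{hide}
There are bits $z_i$, $i\notin A$, with the following properties.

a) Let $\mu$ have independent fair bits on $A$ and $x_i=z_i$ elsewhere. Almost surely, for every computable test $T$, we have $N_T(x,k_j)>B(j)$ for all large $j\in S$.

b) Let $j$ be the largest element of $S$ with $m_j<m$. Given $S\cap[1,j]$ and $j+o(j)$ further bits, a fixed algorithm computes $z_i$ from $i$ for all $i\le m$.

c) If $j'<j$ are consecutive elements of $S$, then $z_i=0$ for $B(j')<i\le m_j$.
\end{lemma}

{\it Proof.} For $j\in S$, let $V_j$ be the event that $T_e(x|_1^{B(j)})\ge k_j$ for some valid $e\le\sqrt j$. Let $\lambda_i$ be $\lambda$ conditioned on $x_t=z_t$ for all $t\le i$, $t\notin A$. Whatever the bits $z_t$ are, (\ref{test}) gives $\lambda_{m_j}(V_j)\le j^{-3/2}$.

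Choose the bits in increasing order of $i$, so that $z_i$ minimises
\[
W_i=\sum_{j\in S:\ m_j<i}\lambda_i(V_j),
\]
and take $z_i=0$ in case of a tie. The minimum does not exceed the average over the two choices. Hence, by induction, $W_i\le\sum_{m_j<i}j^{-3/2}$. Since $\lambda_i(V_j)=\mu(V_j)$ for $i\ge B(j)$, the sum $\sum_{j\in S}\mu(V_j)$ is finite. The Borel--Cantelli lemma gives a).

For b), supply the set of valid $e\le\sqrt j$ and the number of halting programs of length at most $j$. This number determines $B(1),\ldots,B(j)$, so the construction can be repeated up to position $m$. In c), none of the events in $W_i$ depends on $x_i$, so there is a tie. \hfill$\square$

{\it Proof of Theorem \ref{tsig}.} i) Fix $0<\epsilon<1-\sigma$ and put $s=\lceil(\sigma+\epsilon)m\rceil$. Define the \emph{rank} of a halting program of length at most $s$ as the number of such programs that run at least as long. At most $R$ programs have rank at most $R$.

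Consider the event that $\mu(x|_1^m)\le2^{-(\delta-\epsilon)m}$ and that $x|_1^m$ is printed by a program of rank at most $2^{(\delta-2\epsilon)m}$. Its probability is at most $2^{-\epsilon m}$. So, for almost every $x$ in question and all large $m$, a shortest program for $x|_1^m$ has length at most $s$, and its rank $\rho$ and running time $t$ satisfy
\begin{equation}\label{rank}
\log\rho\ge(\delta-2\epsilon)m,\quad \beta(t)\le s-\log\rho+O(\log m).
\end{equation}
The second inequality is Lemma~\ref{slow}. For $n\ge t$ we have $T_K(x|_1^n)\ge m-s$. Therefore
\[
\beta(N_K(x,m-s))\le(\sigma-\delta+3\epsilon)m+O(\log m).
\]
The numbers $m-s$ run through all large integers. Letting $\epsilon\to0$ gives (\ref{sup}).

ii) Let $A=\{i:\lfloor\delta i\rfloor>\lfloor\delta(i-1)\rfloor\}$. Any source with fair bits on $A$ and fixed bits elsewhere has pointwise dimension $\delta$ on its support. If $\delta=\sigma$, take all fixed bits equal to zero; this proves both lower bounds.

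Let $\delta<\sigma$. Apply Lemma~\ref{hide} with
\[
m_j=\Bigl\lceil\frac{(1-\sigma)j}{(\sigma-\delta)(1-\delta)}\Bigr\rceil
\]
and with a set $S$ whose consecutive elements $j'<j$ satisfy $j\ge2^{B(j')+j'}$. Then $k_j=(1-\sigma)j/(\sigma-\delta)+o(j)$, and a) gives the lower bound.

To check compressibility, take a large $m$ and the largest $j\in S$ with $m_j<m$. The set $S\cap[1,j]$ and the first $B(j')$ bits cost $O(\log j)=o(m)$ bits. The other fixed bits can be computed by b). Alternatively, by c), it is enough to list those after position $m_j$. Hence
\[
K(x|_1^m)\le\delta m+\min\{j,(1-\delta)(m-m_j)\}+o(m).
\]
If $j\le(\sigma-\delta)m$, the first term of the minimum is at most $(\sigma-\delta)m$. Otherwise $(1-\delta)m_j\ge(1-\sigma)m$, and the second term is. So $x$ is $\sigma$-compressible.

iii) For the lower bound with $\delta<\sigma$, use the same $A$, let $S$ contain all positive integers, and take $m_j=\lceil j/(\sigma-\delta)\rceil$. By b), $K(x|_1^m)\le\sigma m+o(m)$. Now $k_j=(1-\delta)j/(\sigma-\delta)+o(j)$, so a) and the monotonicity of $N_T(x,k)$ in $k$ give the bound.

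For the upper bound we give more weight to the programs that halted most recently. For $x\in\{0,1\}^n$ and $1\le s\le m\le n$, compute ranks among the programs of length at most $s$ that halt within $n$ steps. Let $\rho_n(m,s)$ be the least rank of a program printing $x|_1^m$, or $\infty$ if there is none. Put
\[
T_R(x)=\max_{m,s}\,\lfloor m-\log\rho_n(m,s)-4\log(m+1)\rfloor^+ .
\]
For given $m$ and $s$, the reciprocals of the ranks sum to at most $m+1$. Since $\sum_{m\ge1}(m+1)^{-2}<1$, the union bound gives (\ref{test}).

With $\rho$ and $t$ as in (\ref{rank}), we have $\rho_n(m,s)\le\rho$ for all $n\ge t$. So for $k=\lfloor m-\log\rho-4\log(m+1)\rfloor$, which grows linearly in $m$,
\[
\frac{\beta(N_{T_R}(x,k))}{k}\le\frac{s-\log\rho}{m-\log\rho}+o(1).
\]
The fraction decreases as $\log\rho$ increases. By (\ref{rank}) it is at most $(\sigma-\delta+3\epsilon)/(1-\delta+2\epsilon)+o(1)$. Let $\epsilon\to0$. \hfill$\square$

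\section{The range of the simple-to-implement test}

We now turn to the classes $H(\sigma,\gamma)$. They lie between the stationary model and the class of all $\sigma$-compressible sequences.

\begin{theorem}\label{tgam}
Let $0\le\sigma<1$ and $\gamma\ge0$.

i) Let $\sigma+\gamma<1$ and $h=\sigma/(1-\gamma)$. For every $x\in H(\sigma,\gamma)$,
\[
\liminf_{n\to\infty}T_{LZ}(x|_1^n)/n\ge1-h.
\]
There is a source $\mu$, all of whose outputs lie in $H(\sigma,\gamma)$ and have $\delta_\mu(x)=\sigma$, such that almost surely, for every computable test $T$,
\[
\limsup_{n\to\infty}T(x|_1^n)/n\le1-h.
\]
If this is required for only one given test, $\mu$ can be chosen computable.

ii) Let $\sigma+\gamma\ge1$ and $\theta=(\sigma+\gamma-1)/(1-\sigma)$. For every $x\in H(\sigma,\gamma)$,
\[
\beta(N_K(x,k))\le(\theta+o(1))\log k .
\]
There is $x\in H(\sigma,\gamma)$ such that, for every computable test $T$,
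\[
\beta(N_T(x,k))\ge(\theta-o(1))\log k,
\]
and $N_T(x,k)$ eventually exceeds every computable function of $k$. The last assertion includes the case $\theta=0$.
\end{theorem}

In i) the optimal sample size is thus $(1+o(1))k/(1-h)$. The non-computable test $(n-K(x|_1^n))^+$ has exponent at least $1-\sigma$ on the whole class, and $x$ with fair bits at density $\sigma$ and zeros elsewhere shows that no test guarantees more. So computability costs exactly $\sigma\gamma/(1-\gamma)$ in the exponent.

{\it Proof of Theorem \ref{tgam}, i).} Apply Theorem~\ref{tlz}~i) with $k=T_{LZ}(x|_1^n)$ and $c=\max\{1,\lceil(n-k)/\log n\rceil\}$. Together with (\ref{class}) it gives
\[
n-k\le\sigma n+\gamma(n-k)+o(n),
\]
which is the first assertion.

For the second assertion, the case $\sigma=0$ is settled by the zero sequence. For $\sigma>0$ the source will be a shift register with nonlinear feedback, fed by fair noise.

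{\it The source.} Choose $b$ such that $\sigma b$ and $hb$ are integers. A \emph{period} consists of $\sigma b$ noise positions, $(h-\sigma)b$ feedback positions and $(1-h)b$ zeros. Positions of the first two kinds are called \emph{active}. The share of feedback among active positions is $(h-\sigma)/h=\gamma$.

The sequence is divided into epochs. Epoch $r$ consists of $2^{\lceil\sqrt r\rceil}$ \emph{blocks} of $r$ periods each. Let $d_r$ be its length and $n_r=d_1+\dots+d_r$. Then $n_r/n_{r-1}\to1$, and $\log n=\sqrt r+O(\log r)$ for positions $n$ in epoch $r$. Put
\[
L_r=\lceil\sqrt r\rceil+\lceil5\log r\rceil .
\]

The \emph{context} of a feedback position is the word formed by the preceding $L_r$ active bits. If its block contains fewer than $L_r$ preceding active bits, we turn the position into a noise position. Noise positions carry independent fair bits. A feedback position with context $u$ carries $\varphi_r(u)$, where the table $\varphi_r:\{0,1\}^{L_r}\to\{0,1\}$ is chosen below. There are $\sigma n+o(n)$ noise positions among the first $n$, so $\delta_\mu(x)=\sigma$ for every output $x$.

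{\it The tables.} For valid $e$, consider the measure whose density with respect to $\lambda$ is
\[
\sum_{n\ge1}\sum_{k=0}^n\frac{2^k}{(n+1)^3}\,\mathbf 1\{T_e(x|_1^n)\ge k\}.
\]
It is finite and computable by (\ref{test}). By the standard passage to rational-valued martingales \cite{dh}, it is majorised, uniformly in $e$, by a finite measure $Q_e$ whose values on cylinders are exactly computable positive rationals. Thus
\begin{equation}\label{Q}
T_e(x|_1^n)\le n+\log Q_e(x|_1^n)+3\log(n+1).
\end{equation}
Let $V_r$ be the event that, for some valid $e\le\log r$,
\begin{equation}\label{V}
Q_e(x|_1^{n_r})>2^{-(1-2/r)hd_r}\,Q_e(x|_1^{n_{r-1}}).
\end{equation}
Given the earlier tables, let $\varphi_r$ be the first table that minimises $\mu(V_r)$.

To bound this minimum, take $\varphi_r$ uniformly at random and reveal its values as they are needed. Call a block \emph{bad} if one of its feedback positions has a context already used in this epoch.

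Fix a feedback position $t$ in a given block and an earlier feedback position $t'$ in the epoch. Suppose that $t$ is the first position of its block with a used context, and that this context is the one of $t'$. Each of the $L_r$ bits of the context of $t$ is then noise or a new value of the table, so it is fair given the earlier bits. It must also agree with the corresponding bit of the context of $t'$, which comes before it. This event therefore has probability at most $2^{-L_r}$. Summing over $t$ and $t'$, a block is bad with probability at most
\[
br\,d_r2^{-L_r}\le b^2r^{-3}.
\]

By Markov's inequality, the share of bad blocks exceeds $1/r$ with probability at most $b^2r^{-2}$. Any possible output of the epoch with share at most $1/r$ has probability at most $2^{-(1-1/r)hd_r}$, independently of the earlier epochs. For given $e$ and $x|_1^{n_{r-1}}$, at most $2^{(1-2/r)hd_r}$ outputs satisfy (\ref{V}). So, for the chosen table,
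\[
\mu(V_r)\le b^2r^{-2}+2^{-hd_r/r}\log r .
\]

These numbers are summable. Almost surely, for every valid $e$, we get $Q_e(x|_1^{n_r})\le2^{-hn_r+o(n_r)}$. Since $Q_e(x|_1^n)$ does not increase with $n$ and $n_r/n_{r-1}\to1$, inequality (\ref{Q}) gives $T_e(x|_1^n)\le(1-h)n+o(n)$. If only one test is used in (\ref{V}), the tables and $\mu$ are computable.

{\it The fragments.} Let $n$ lie in epoch $R$, and let $v$ be a fragment of $x|_1^n$ that starts in epoch $r$. The tables $\varphi_1,\ldots,\varphi_R$ are computable from $R$ and the set of valid $e\le\log R$, which take $O(\log\log n)$ bits. To describe $v$, we add:
\begin{itemize}
\item its length, the number $r$, its starting position inside its block, and the first epoch boundary inside $v$, if there is one;
\item its noise bits;
\item the feedback bits among its first $L_r$ active bits.
\end{itemize}
All other bits of $v$ can then be computed. The first item takes $O(\log\log n+\log(2|v|))$ bits. The third takes at most $\gamma L_r+O(1)\le\gamma\log n+O(\log\log n)$ bits. Summing over the fragments and using (\ref{len}), we obtain (\ref{class}).

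{\it Proof of Theorem \ref{tgam}, ii).} Note that $\gamma=(1-\sigma)(1+\theta)$. Fix $\epsilon>0$ and, for large $k$, put
\[
m=\lceil k\log k\rceil,\quad j=\lceil(\theta+\epsilon)\log m\rceil,\quad n=B(j)+1.
\]
Then $\beta(n)>j$. Also $n\ge m$, because $K(2^{\lceil\log m\rceil})=O(\log\log m)\le j$.

Suppose that $T_K(x|_1^n)\le k$. Apply Theorem~\ref{tpre}~i) and (\ref{class}) with $c=\lceil m/(j+\log m)\rceil$. We get
\[
m-o(m)\le P(x|_1^m,c)\le\sigma m+\frac{\gamma m}{1+\theta+\epsilon}+o(m),
\]
which is false for large $k$. Since $T_K$ is sequential, $N_K(x,k)\le B(j)+1$. Hence $\beta(N_K(x,k))\le j+O(1)$, and the upper bound follows.

For the lower bound, apply Lemma~\ref{hide} with $A$ empty and $S$ the set of all positive integers. Take $m_j=\lceil2^{j/\theta}\rceil$ if $\theta>0$, and $m_j=2^{j^2}$ if $\theta=0$. The source produces a single sequence $x$. A fragment $v$ of $x|_1^n$ can be given literally, or by its position and length together with the bits in b). So
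\begin{align*}
K(v)&\le|v|+O(\log(2|v|)),\\
K(v)&\le(1+\theta+o(1))\log n+O(\log(2|v|)).
\end{align*}
Average these inequalities with weights $\sigma$ and $1-\sigma$, and sum over the fragments. By (\ref{len}), $x\in H(\sigma,\gamma)$.

By a), for large $j$ and $k_j\le k\le k_{j+1}$ we have $N_T(x,k)>B(j)$. For $\theta>0$ we have $j=(\theta+o(1))\log k$ in this range, which gives the lower bound. Finally, let $g$ be a computable non-decreasing integer function. Then $K(g(k_{j+1}))=O(\log j)$, so $g(k)\le B(j)<N_T(x,k)$ for large $k$. \hfill$\square$

\section{Conclusion}

The two tests proposed in \cite{r-cal} are minimax in a wide non-stationary model. If the alternative is an upper bound on the fragment complexity of the sample, no computable test guarantees more than LZ77, up to a lower-order change of the bound. This gives a theoretical reason to include the LZ77 test in batteries for physical RNGs.

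Beyond the range of LZ77, consistency has little practical content. The test $T_K$ remains consistent and has the best worst-case sample size at the precision of Theorems~\ref{tsig} and \ref{tgam}, but this size is given by the busy beaver function. A useful guarantee in that range needs more information about the generator than the compressibility of its output.

\end{document}
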